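# Minimizing a convex function whose Hessian has polylogarithmic bandwidth can take polynomially many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strictly convex quadratic whose Hessian has bandwidth $w$ can be minimized with $w+1$ gradient evaluations, whatever its dimension $n$ and condition number $\kappa$. We show that for smooth strongly convex functions no bound polynomial in $w$, $\log n$ and $\log\kappa$ is possible.

For every fixed $\eta>0$ and all large $n$, halving the initial error takes more than $n^{1/3-\eta}$ evaluations in the worst case, even when the bandwidth is polylogarithmic in $n$ and $\kappa\le n^3$. The bound holds for randomized methods which know the sparsity pattern and receive exact derivatives of all orders. It also bounds the number of rounds when polynomially many points are evaluated at a time.

For patterns which factorize without fill-in and have $w$ entries per column of the factor, the worst case is exponential in $w$, already for $n\le 2^{w^2}$ and $\kappa\le2^w$. All these results need a width that grows. They say nothing about a fixed bandwidth, such as the tridiagonal case.

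**Keywords:** Sparse Hessian, band matrix, quadratic termination, oracle complexity, parallel optimization

## 1 Introduction

We study the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\qquad I\preceq\nabla^2f(x)\preceq\kappa I, \tag{1}$$
where $f$ is smooth and $[\nabla^2f(x)]_{ij}=0$ for all $x$ and all $(i,j)$ in a known symmetric set $\mathcal S$. The question is how far a knowledge of $\mathcal S$ reduces the number of evaluations of $f$ and its derivatives.

The pattern has *bandwidth* $w$ if all entries with $|i-j|\ge w$ vanish. More generally, we call it *chordal of width* $w$ if, in some ordering of the variables, the $LDL^T$ factors have no fill-in and $L$ has at most $w$ non-zeros in each column. For small $w$ these are the patterns on which a Newton step is cheapest.

For quadratics the question is well understood. Curtis, Powell and Reid [3] and Powell and Toint [16] recover a sparse matrix from a few prescribed differences, and Musco and Ramesh [10] give nearly optimal bounds for approximation with a general pattern. Fletcher, Grothey and Leyffer [7] fit a sparse Hessian to the most recent difference pairs. By their Theorem 1, $w$ pairs in general position determine a constant Hessian of width $w$, and this gives quadratic termination.

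In their experiments, however, the method of [7] showed no marked advantage over the limited memory method of Nocedal [15], which ignores the pattern. One may hope that a better method carries quadratic termination over to convex functions at the price of a few logarithms. For dense matrices this is so, since cutting plane methods halve the error in $O(n\log 2\kappa)$ evaluations [12].

Two recent results bear on this hope. Mokhtari and Patitucci [9] replace $n$ by a colouring number of the pattern in global bounds for quasi-Newton methods. Their bounds depend polynomially on smoothness constants, and they note that the cutting plane bound is not known to improve for sparse Hessians. Dong, Jiang, Lee, Padmanabhan and Ye [6] minimize a sum of low-dimensional Lipschitz convex elements using, on average, a logarithmic number of evaluations for each variable of each element. They evaluate the elements one at a time.

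The classical lower bounds leave the matter open. Nesterov's worst case function [13] is a tridiagonal quadratic. To defeat arbitrary methods it must be composed with an unknown rotation, which destroys the pattern. Nemirovski [11] shows that about $n^{1/3}$ rounds of parallel evaluations are needed for convex minimization. Bubeck et al. [2] raise this to about $n^{1/2}$, and Diakonikolas and Guzmán [4] treat smooth functions. These proofs hide vectors whose supports are dense or unknown.

In this paper we show that the hope fails, and that Nemirovski's exponent is already approached inside a known band of polylogarithmic width. Section 2 constructs the hard functions and Section 3 proves that they are hard. Section 4 determines their sparsity patterns and condition numbers. The main theorems are in Section 5, and Section 6 draws conclusions.

## 2 A family of convex functions

A *$(T,M)$ method* works in $T$ rounds. In each round it chooses up to $M$ points and receives the value and all derivatives of $f$ at these points. It then returns a point $\hat x$. Its choices may depend in any way on earlier answers and on random numbers. It *halves the error* if
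$$f(\hat x)-f^*\le\tfrac12\,(f(0)-f^*),\qquad f^*=\min f .$$

We call $(\mathcal S,\kappa)$ *$(T,M)$-hard* if for every such method there is a $\mathcal C^\infty$ function, with pattern $\mathcal S$ and satisfying (1), on which the method halves the error with probability at most $1/10$. Hardness persists if $\kappa$ is increased or more non-zeros are allowed. It also persists if variables are added, each with a term $x_i^2/2$.

### 2.1 Key idea

We make the method follow a chain of secret words, as in pointer chasing [14]. A word is stored in a short vector of variables. A convex element joins one vector to the next, and discloses the next word only if the current one is supplied.

Such an element cannot transmit errors faithfully. In our construction an error $\epsilon$ at its input permits an error $3\epsilon$ at its output. A plain chain therefore says nothing about its output after logarithmically many steps.

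The remedy is to make many copies of a piece of the chain and to send each word to only some of them. Two different words share few copies, so little of the error reaches the copies which hold the correct word. This brings the amplification down to nearly 1. We can then join $k$ such steps, regard the result as a single piece, and repeat.

Each repetition multiplies the length of the chain by $k$ and its size by about $k^3$, but only *adds* to the bandwidth. The alternation of two operations, each repairing the harm done by the other, is in the spirit of Dinur [5].

### 2.2 Words and ports

Fix integers $k\ge2$ and $d\ge1$, and put
$$\rho=\frac1{9k},\qquad \gamma=3^{1/k}\ge1+9\rho .$$
We use a set $\mathcal W$ of at least two words of length $r$ over $\{1,\dots,q\}$, any two of which agree in at most $\rho r$ positions. The positions are divided into $a\ge9$ groups of equal size. On each group the words have at most $Q$ different restrictions. We number these, and write $c_u(\alpha)\in\{1,\dots,Q\}$ for the restriction of $\alpha$ to group $u$.

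The sets we need come from the Gilbert–Varshamov argument and from concatenation (e.g. [17]).

**Lemma 1** *For each integer $b\ge6$ there are such sets with*

*(a) $q=Q=54k$, $\ r=a=9kb$ and $|\mathcal W|=2^b$, for any $k\ge2$;*

*(b) $q=216$, $\ r=1296b$, $\ a=36$, $\ Q=2^b$ and $|\mathcal W|=4^b$, for $k=2$.*

**Proof:**
(a) The fraction of all words which agree with a given word in at least $b=\rho r$ positions is at most
$$\binom rb q^{-b}\le\Big(\frac{er}{bq}\Big)^b\le2^{-b}.$$
Hence $2^b$ words can be chosen greedily. Each position forms its own group.

(b) Use (a) with $k=4$ to represent the elements of the field of order $2^b$ by words of length $36b$. Fix 36 points of the field. For each polynomial of degree at most 1, concatenate the words of its 36 values, and let these be the groups. Two polynomials agree at no more than one point, so their words agree in at most a fraction $1/36+1/36=\rho$ of the positions. □

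A *port* is an array $x=(x_{sj})$ of $P=rq$ variables. The word $\alpha$ is represented by the array $X(\alpha)$ with entries $1/r$ in the places $(s,\alpha_s)$ and zeros elsewhere. The error of $x$ relative to $\alpha$ is the linear function
$$e_\alpha(x)=\sum_{s=1}^r\ \sum_{j\ne\alpha_s}x_{sj}.$$
Let $e^u_\alpha(x)$ be $a$ times the part of this sum in which $s$ lies in group $u$. Then $e_\alpha=\frac1a\sum_ue_\alpha^u$, and:

- $e_\alpha(X(\alpha))=0$, while $1-\rho\le e_\alpha(X(\beta))\le1$ for $\beta\ne\alpha$;
- $0\le e^u_\alpha(X(\beta))\le1$, with the value 0 if $c_u(\alpha)=c_u(\beta)$.

A step from $\alpha$ to $\beta$ with *gain* $g$ is described by
$$\ell^g_{\alpha\beta}(x,y)=e_\beta(y)-g\,e_\alpha(x).$$

The *guess* of a port $x$ is the word minimizing $e_\alpha(x)$, with ties broken by a fixed order. Define also the concave function
$$D(x)=\min_{\alpha\ne\beta}\tfrac12\big(e_\alpha(x)+e_\beta(x)\big).$$
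We have $D(0)=0$ and $D(X(\alpha))\ge(1-\rho)/2\ge1/3$. Pairing $\alpha$ with the guess shows that
$$e_\alpha(x)\ge D(x)\quad\text{whenever $\alpha$ is not the guess of $x$.} \tag{2}$$

### 2.3 The elements

As in other lower bounds (e.g. [1], [4]), piecewise linear functions are smoothed in a way that keeps them local. Put
$$\tau=\frac1{150\,Q\,(3k)^d},\qquad G=54aP,\qquad \delta=\frac\tau{4G}.$$
Let $\psi$ be a maximum of finitely many affine functions of at most $6P$ variables, in which each variable has a coefficient of modulus at most $9a$. Then $\psi$ is $G$-Lipschitz in the maximum norm. Define
$$S[\psi](z)=\mathbb E\,\max\{0,\ \psi(z+\delta\omega)-\tau\},$$
where the components of $\omega$ are independent, with a fixed even $\mathcal C^\infty$ density supported in $[-1,1]$.

The function $S[\psi]$ is convex, $\mathcal C^\infty$ and $G$-Lipschitz. Jensen's inequality and $G\delta\le\tau$ give
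$$\max\{0,\psi-\tau\}\le S[\psi]\le\max\{0,\psi\}. \tag{3}$$
Placing one derivative on the density shows that each second derivative is $O(a/\delta)$. Hence
$$\|\nabla^2S[\psi]\|_2=O(G^2/\tau). \tag{4}$$
Up to the end of Section 4, all implied constants are absolute.

The first kind of element is a *look-up* of gain $g\in\{3,9\}$, which is a function of two ports. Let
$$\psi^g(x,y)=\max_\beta e_\beta(y)-gD(x).$$
The *blank* look-up is $S[\psi^g]$. The look-up *marked with* $(\alpha,\beta)$ is $S[\max\{\psi^g,\ \ell^g_{\alpha\beta}-\tau\}]$.

**Lemma 2** *Both look-ups vanish at $(0,0)$. The marked one also vanishes at $(X(\alpha),X(\beta))$ and at $(X(\alpha),0)$, and is everywhere at least $\ell^g_{\alpha\beta}-2\tau$. If $\alpha$ is not the guess of $x$, then the two coincide in a neighbourhood of $(x,y)$.*

**Proof:**
At the three points named, both $\psi^g$ and $\ell^g_{\alpha\beta}$ are at most 0, because $gD(X(\alpha))\ge1$. The first two statements now follow from (3).

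If $\alpha$ is not the guess of $x$, then (2) gives $\ell^g_{\alpha\beta}(x,y)\le\psi^g(x,y)$. Both sides are $G$-Lipschitz, so $\ell^g_{\alpha\beta}-\tau\le\psi^g$ within distance $2\delta$ of $(x,y)$. The smoothed functions therefore agree within distance $\delta$. □

The second kind of element is a *switch*, which contains nothing secret. For a pair of ports $z=(x,y)$ let
$$W^u_{\alpha\beta}(z)=\ell^9_{\alpha\beta}(z)+(9-\gamma)\,e^u_\alpha(x).$$
The purpose of this definition is the identity
$$\frac1a\sum_{u=1}^aW^u_{\alpha\beta}=\ell^\gamma_{\alpha\beta}, \tag{5}$$
in which the gain has fallen from 9 to $\gamma$.

For $1\le u\le a$ and $1\le c\le Q$ the switch is the following function of three pairs of ports:
$$\sigma_{uc}(z,z',\zeta)=S\Big[\max_{\alpha,\beta}\Big\{W^u_{\alpha\beta}(z)-W^u_{\alpha\beta}(z')-\mathbf 1_{\{c_u(\alpha)=c\}}\,\ell^9_{\alpha\beta}(\zeta)\Big\}\Big].$$
It passes $z$ on to $z'$, or diverts it to $\zeta$.

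**Lemma 3** *For every $z$ we have $\sigma_{uc}(z,z,0)=0$. If $z=(X(\alpha'),X(\beta'))$ and $c_u(\alpha')=c$, then also $\sigma_{uc}(z,0,z)=0$.*

**Proof:**
By (3) it suffices to show that every term in the maximum is at most 0. At $(z,z,0)$ all terms vanish.

At $(z,0,z)$ a term with $c_u(\alpha)=c$ equals $(9-\gamma)e^u_\alpha(X(\alpha'))=0$. In any other term $\alpha\ne\alpha'$, and the term equals
$$W^u_{\alpha\beta}(z)\le1-9(1-\rho)+(9-\gamma)=1+9\rho-\gamma\le0. \qquad\square$$

### 2.4 Blocks

A *block* is a non-negative convex function $\Phi$ of an input port, an output port and some internal ports. A block of level 0 is a look-up of gain 9.

A block of level $i\ge1$, with input $v_0$ and output $v_{k+1}$, creates ports $v_1,\dots,v_k$. For each step $j\in\{1,\dots,k\}$ and each group $u$ it also creates pairs of ports
$$z^{ju}_1,\dots,z^{ju}_{Q-1}\quad\text{and}\quad\zeta^{ju}_1,\dots,\zeta^{ju}_Q.$$
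We put $z^{ju}_0=(v_j,v_{j+1})$ and $z^{ju}_Q=0$. Each pair $\zeta^{ju}_c$ is the input and output of a *child* $\Phi_{juc}$, which is a block of level $i-1$ with its own internal ports. Then
$$\Phi=3F(v_0,v_1)+3\sum_{j=1}^k\Psi_j,\qquad
\Psi_j=\frac1a\sum_{u=1}^a\sum_{c=1}^Q\Big(\sigma_{uc}(z^{ju}_{c-1},z^{ju}_c,\zeta^{ju}_c)+\Phi_{juc}\Big), \tag{6}$$
where $F$ is a look-up of gain 3, called the *front* look-up. A block of level 0 is its own front look-up.

Initially all look-ups are blank. Marking a block of level 0 means marking its look-up. To mark a block of level $i\ge1$ with $(\alpha_0,\alpha_{k+1})$:

1. Draw *secrets* $\alpha_1,\dots,\alpha_k$ independently and uniformly from $\mathcal W$.
2. Mark $F$ with $(\alpha_0,\alpha_1)$.
3. For every $j$ and $u$, mark the child $(j,u,c_u(\alpha_j))$ with $(\alpha_j,\alpha_{j+1})$, using fresh draws inside it.

By Lemmas 2 and 3, any block vanishes when all its ports are zero.

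**Lemma 4** *Let $\Phi$ be a block of level $i$ with input $x$ and output $y$, marked with $(\alpha,\beta)$.*

*(a) There is a point with $x=X(\alpha)$ and $y=X(\beta)$ at which $\Phi=0$. At this point each port is zero or represents a word, and all ports created by unmarked blocks are zero.*

*(b) At every point $\Phi\ge\ell^9_{\alpha\beta}(x,y)-\theta_i$, where $\theta_i=(5(3k)^i-3)\,Q\tau$.*

**Proof:**
For $i=0$ both parts follow from Lemma 2. Let $i\ge1$ and use induction.

(a) Put $v_j=X(\alpha_j)$. For each $j$ and $u$, let $c^*=c_u(\alpha_j)$. Give the value $(v_j,v_{j+1})$ to $z^{ju}_c$ for $c<c^*$ and to $\zeta^{ju}_{c^*}$. Set the remaining pairs, and all ports inside unmarked children, to zero. Fill in the marked children by induction. Every term of (6) then vanishes, by Lemmas 2 and 3.

(b) Fix $j$ and $u$. In each of the $Q$ switches, use (3) and keep only the term of the maximum which belongs to $(\alpha_j,\alpha_{j+1})$. The sum telescopes, so that
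$$\sum_{c=1}^Q\sigma_{uc}\ \ge\ W^u_{\alpha_j\alpha_{j+1}}(v_j,v_{j+1})-\ell^9_{\alpha_j\alpha_{j+1}}(\zeta^{ju}_{c^*})-Q\tau .$$
The marked child is at least $\ell^9_{\alpha_j\alpha_{j+1}}(\zeta^{ju}_{c^*})-\theta_{i-1}$, and the other children are non-negative. Averaging over $u$ and using (5) gives
$$\Psi_j\ge\epsilon_{j+1}-\gamma\epsilon_j-Q\tau-\theta_{i-1},\qquad\text{where }\epsilon_j=e_{\alpha_j}(v_j).$$
Since $\Psi_j\ge0$ and $\gamma^{k-j}\le3=\gamma^k$, it follows that
$$3\sum_j\Psi_j\ge\sum_j\gamma^{k-j}\Psi_j\ge\epsilon_{k+1}-3\epsilon_1-3k(Q\tau+\theta_{i-1}).$$
By Lemma 2, $3F\ge3\epsilon_1-9\epsilon_0-6\tau$. Adding the last two inequalities proves the claim, because
$$6\tau+3k(Q\tau+\theta_{i-1})=\big(5(3k)^i-6k\big)Q\tau+6\tau\le\theta_i. \qquad\square$$

### 2.5 The objective function

Take a block $\Phi$ of level $d$, called the *root*. Fix its input at $X(\alpha^0)$ for a known word $\alpha^0$, and denote its output by $y$. Draw one more uniform secret $\alpha^*$, and mark the root with $(\alpha^0,\alpha^*)$.

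The root has *depth* 0, its children have depth 1, and so on. A port has the depth of the block which created it, and $y$ has depth 0. The vector $\xi$ of unknowns consists of all variable ports, those of depth $i$ being multiplied by $a^{-i/2}$. This scaling serves only to improve the condition number. Define
$$f(\xi)=\Phi+S[\tfrac13-D](y)+\frac\mu2\|\xi\|_2^2,\qquad\mu=\frac1{165\,aQk^d}. \tag{7}$$
We call the second term the *terminal* element.

**Lemma 5** *We have $f(0)\le1/3$ and $f^*\le1/30$. If $\alpha^*$ is not the guess of $y$, then the first two terms of (7) add up to at least $3/10$.*

**Proof:**
At $\xi=0$ all look-ups and switches vanish, and the terminal element is at most $1/3$.

At the point of Lemma 4(a) the first two terms vanish. There are $(ak)^i$ marked blocks of depth $i<d$. Each creates at most $5kaQ$ ports, and $\|X(\alpha)\|_2\le1$. Hence
$$\|\xi\|_2^2\le1+5kaQ\sum_{i<d}k^i\le11\,aQk^d,$$
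and so $f^*\le1/30$.

Finally, Lemma 4(b) and (3) show that the first two terms add up to at least
$$e_{\alpha^*}(y)-\theta_d+\tfrac13-D(y)-\tau.$$
Now use (2) and $\theta_d+\tau\le1/30$. □

Thus a method which halves the error must return a point whose guess at $y$ is $\alpha^*$.

## 3 The number of rounds

It remains to show that the secrets can only be discovered in order.

**Lemma 6** *Suppose that*
$$|\mathcal W|\ge30\,MQ\,(ak^2)^d. \tag{8}$$
*Then, for any $(k^d,M)$ method applied to (7), the guess at $y$ in the returned point equals $\alpha^*$ with probability at most $1/10$.*

**Proof:**
Fix the random numbers of the method. A marked block can be named by the sequence of pairs $(j,u)$ leading to it from the root, and these names do not depend on the secrets. We may therefore regard the secrets as a fixed family of independent uniform words, all drawn in advance.

*Times.* Put $t_0=1$ and $t_i=1+kt_{i-1}$. Give $\alpha^0$ the time 0, and give $\alpha^*$ the time $t_d>k^d$. If the input word of a marked block of level $i\ge1$ has time $t$, give its secret $\alpha_j$ the time $t+1+(j-1)t_{i-1}$.

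By induction from the root, the input and output words of each marked block of level $i$ are $t_i$ apart in time. Hence each marked look-up has an input word of some time $t$ and an output word of time $t+1$. Its position in the tree of blocks is determined by words of time at most $t$.

*A simulated run.* Let $f_t$ be obtained from $f$ by blanking every look-up whose input word has time at least $t$. Then $f_t$ depends only on secrets of time at most $t$. Run the method with the answers in round $t$ taken from $f_t$.

In this run the points of round $t$ depend only on secrets of time at most $t-1$. The returned point depends only on secrets of time at most $k^d$. It is therefore independent of $\alpha^*$, and guesses $\alpha^*$ with probability $1/|\mathcal W|$.

*Comparison with the true run.* Consider a point of round $t$ of the simulated run, and a marked look-up whose input word $\alpha$ has time at least $t$. Call this pair a *hit* if the guess at the input port of the look-up is $\alpha$. If there are no hits, then by Lemma 2 the functions $f_t$ and $f$ agree near all the points of round $t$, for every $t$. The simulated run is then the true run.

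To bound the probability of a given hit, note that $\alpha$ has positive time. It is therefore a secret $\alpha_j$ of some marked block, and the look-up is the front look-up of the child $(j,u,c_u(\alpha))$ of that block, for a given $u$.

Condition on all secrets except $\alpha$. This fixes the point. It also fixes the position of the parent block, which depends only on words of time strictly less than that of $\alpha$. The $Q$ children $(j,u,c)$ of this block then supply at most $Q$ guesses, and $\alpha$ is one of them with probability at most $Q/|\mathcal W|$.

There are at most $k^dM$ points and $2(ak)^d$ marked look-ups. The probability of success is therefore at most
$$\frac{2MQ(ak^2)^d+1}{|\mathcal W|}\le\frac1{10}. \qquad\square$$

The proof uses only the fact that each look-up is evaluated at no more than $M$ points in a round. It remains valid if the method sees the elements separately and chooses different points for each of them.

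## 4 Sparsity pattern and condition number

The total number $N$ of look-ups, switches and terminal elements is at most $4(kaQ)^d$. Each involves at most 6 ports, and each port occurs in at most $3a$ of them. Put
$$n_0=36\,dP\,(kaQ)^d.$$

### 4.1 The chordal form

**Lemma 7** *If (8) holds, then there is a $(k^d,M)$-hard pair $(\mathcal S,\kappa_1)$ in at most $n_0$ variables, with $\mathcal S$ chordal of width $6P$ and*
$$\kappa_1=C_1\,a^4P^2Q^2(3k)^{2d},$$
*where $C_1$ is an absolute constant.*

**Proof:**
The function (7) has at most $6PN\le n_0$ variables.

We arrange sets of ports in a tree. For each block of positive level:

- Join the sets $V_j=\{v_j,v_{j+1},v_{k+1}\}$, $j=0,\dots,k$, in a path.
- For each $j\ge1$ and each $u$, join the sets of ports of the $Q$ switches in a path, and attach its first member to $V_j$.
- If the block is a child, attach its set $V_0$ to the set of the switch which contains its input and output.

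The ports of each element lie in one of these sets, and the sets containing a given port form a subtree. Allow a Hessian entry to be non-zero when its two variables lie in a common set. This pattern does not depend on the secrets. It is chordal [8]: repeatedly take a leaf of the tree, eliminate the variables which occur only there, and remove the leaf. No fill-in occurs, and each column has at most $6P$ entries.

An element belonging directly to a block of depth $i$ has weight at most $3(3/a)^i$ in (7), and involves ports of depth at most $i$. By (4) its weighted Hessian with respect to $\xi$ has norm $O(3^dG^2/\tau)$. The same holds for the terminal element. Each variable occurs in at most $3a$ elements, so
$$\mu I\preceq\nabla^2f\preceq(\mu+L_0)I,\qquad L_0=O(a\,3^dG^2/\tau).$$
Substituting for $G$, $\tau$ and $\mu$ shows that $f/\mu$ satisfies (1) with $\kappa=\kappa_1$.

By Lemmas 5 and 6, a given method halves the error with probability at most $1/10$ on average over the secrets. Hence the same bound holds for some choice of the secrets. □

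### 4.2 The banded form

**Lemma 8** *If (8) holds, then there is a $(k^d,M)$-hard pair $(\mathcal S,\kappa_2)$ in at most $n_0$ variables, with $\mathcal S$ of bandwidth $18dP$ and $\kappa_2=O(a\,n_0^2\,\kappa_1)$.*

**Proof:**
List the elements of a block recursively. The front look-up comes first. Then, for $(j,u,c)$ in lexicographic order, comes the switch followed by the list of the corresponding child. Put the terminal element after the list of the root.

Call a port *live* from its first occurrence in the list to its last. The ports created by a block are live only within the list of that block. At most 8 of them are live at once, namely $v_j$, $v_{j+1}$ and those in $z^{ju}_{c-1}$, $z^{ju}_c$ and $\zeta^{ju}_c$. Counting $y$, at most $8d+1\le9d$ ports are live at any position.

Give each position its own copy of the scaled ports which are live there, and evaluate each element at the copies of its position. Let $\bar\xi$ consist of all the copies, in order of position. It has at most $9dPN\le n_0$ components. Let $\Delta$ run over the differences between consecutive copies of the same port, and define
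$$\bar f(\bar\xi)=\sum(\text{weighted elements})+\Lambda\sum_\Delta\|\Delta\|_2^2+\frac{\mu}{2N}\|\bar\xi\|_2^2,\qquad\Lambda=8(9aG)^2n_0 .$$
Only equal or adjacent positions interact, so the bandwidth is $18dP$. The condition number is at most
$$1+N(L_0+8\Lambda)/\mu=O(a\,n_0^2\,\kappa_1).$$
Taking all copies of each port equal shows that $\bar f(0)\le1/3$ and $\min\bar f\le1/30$.

Since $a\ge9$, each weighted element is $3G$-Lipschitz in the maximum norm of the scaled variables. Replacing every copy by the first copy of its port therefore changes the sum of the elements by at most
$$9aG\sum_\Delta\|\Delta\|_2\ \le\ \Lambda\sum_\Delta\|\Delta\|_2^2+\frac{(9aG)^2n_0}{4\Lambda}\ =\ \Lambda\sum_\Delta\|\Delta\|_2^2+\frac1{32}.$$
By Lemma 5, $\bar f\ge3/10-1/32$ unless the first copy of $y$ has the guess $\alpha^*$. Halving the error requires $\bar f\le11/60$, which is smaller.

The added terms contain no secrets, so the proof of Lemma 6 applies to $\bar f$. Rescaling $\bar f$ and averaging over the secrets as before completes the proof. □

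## 5 Lower bounds

### 5.1 Dependence on the dimension

**Theorem 1** *Fix $0<\eta<1/3$ and $p\ge0$. For all sufficiently large $n$ there is a $w=O((\log n)^{2+2/\eta})$ such that the following hold in $n$ variables.*

*(a) The band pattern of bandwidth $w$, with $\kappa=n^3$, is $(T,n^p)$-hard for some $T\ge n^{1/3-\eta}$.*

*(b) Some chordal pattern of width $w$, with some $\kappa\le n$, is $(T,n^p)$-hard for some $T\ge\max\{n^{1/3-\eta},\ \kappa^{1/2-\eta}\}$.*

**Proof:**
Use Lemma 1(a) with
$$b=\lceil(p+3)\log_2n\rceil,\qquad k=\lceil b^{1/\eta}\rceil .$$
Then $P=486k^2b$, and $kaQ=486k^3b\le k^{3+2\eta}$ for large $n$. Let $d$ be the largest integer with $n_0\le n$, and put $T=k^d$. We have $1\le d\le\log_2n$, so $w=18dP$ has the stated size.

The numbers $k$, $a$, $Q$, $P$ and $d$ are polylogarithmic in $n$. Maximality of $d$ therefore gives $(kaQ)^d=n^{1-o(1)}$. As $1/(3+2\eta)>1/3-\eta$, it follows that
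$$n^{1/3-\eta}\le T\le n^{1/3}.$$
Condition (8) holds with $M=n^p$, because its right hand side is at most $30n^{p+2}\le2^b$.

Since $k\to\infty$, we have $3^d=n^{o(1)}$, and hence $\kappa_1=T^2n^{o(1)}$. For large $n$ this gives $\kappa_1\le n$, $\ \kappa_1^{1/2-\eta}\le T$ and $\kappa_2\le n^3$. Apply Lemmas 8 and 7, adding variables to reach $n$. □

Nesterov's accelerated gradient method [13] halves the error in $O(\sqrt\kappa)$ gradient evaluations and makes no use of the pattern. The exponent $1/2$ in (b) is therefore best possible. On these patterns exact Hessians, cheap factorizations and polynomially many processors together do not improve that exponent.

### 5.2 Dependence on the width

**Theorem 2** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $w$.*

*(a) Some chordal pattern of width $w$ in at most $2^{w^2}$ variables, with $\kappa=2^w$, is $(T,T)$-hard for some $T\ge2^{cw}$.*

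*(b) The band pattern of bandwidth $w$ in $2^w$ variables, with $\kappa=2^w$, is $(T,T)$-hard for some $T\ge2^{c\sqrt w}$.*

**Proof:**
Use Lemma 1(b) with $b=9d+5$, and take $T=M=2^d$. Condition (8) reads $2^b\ge30\cdot288^d$, which is true.

Here $P=O(d)$ and $Q=2^{O(d)}$. The width in Lemma 7 is thus $O(d)$, and the bandwidth in Lemma 8 is $O(d^2)$. Moreover $\kappa_1=2^{O(d)}$, while $n_0$ and $\kappa_2$ are $2^{O(d^2)}$. For a small enough constant $c'>0$, take $d=\lfloor c'w\rfloor$ in (a) and $d=\lfloor c'\sqrt w\rfloor$ in (b). □

For the class in (a) the accelerated gradient method needs $O(2^{w/2})$ evaluations, so the complexity of halving the error is $2^{\Theta(w)}$. The quadratic members of the same class are minimized exactly with $w+1$ gradients, by Theorem 1 of [7].

### 5.3 Sparse Jacobians

The results carry over to nonlinear equations. For $f$ as in (1),
$$\frac{\|\nabla f(x)\|_2^2}{2\kappa}\le f(x)-f^*\le\frac{\|\nabla f(x)\|_2^2}2 .$$
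A method which reduces the residual of the system $\nabla f(x)=0$ to $(2\kappa)^{-1/2}$ times its initial norm therefore halves the error. Theorems 1 and 2 thus bound the cost of this reduction for systems with a banded or chordal Jacobian, even when the Jacobian is symmetric and positive definite.

## 6 Conclusions

Quadratic termination has no counterpart for convex functions with a cost polynomial in the bandwidth, $\log n$ and $\log\kappa$. No better Hessian approximation can change this, since the lower bounds allow the exact Hessian. The Hessian at one point says too little about the function further along the band.

The hard functions are sums of convex elements in few variables. By the remark after Lemma 6, the bounds also apply to methods which exploit partial separability. In particular, for elements of polylogarithmic dimension, the evaluations made in [6] cannot in general be arranged in polylogarithmically many rounds.

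Two questions are not settled here. One is the best exponent in Theorem 1(a), where we do not claim that $1/3$ is optimal. The other concerns a fixed bandwidth. Our ports must be long enough to hold a word which cannot be guessed, so the construction does not reach the tridiagonal problems tested in [7].
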